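# Dating changes in linear models with heteroscedasticity: when the standardized CUSUM peaks at the wrong place

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a heteroscedasticity robust CUSUM test rejects the stability of a linear model, the change is commonly dated at the maximum of the standardized process. We determine when this estimator is consistent.

For one small change, it is consistent in all models whose error variance varies by at most a factor $\kappa$ if and only if $\kappa\le 1+2\sqrt\chi/(1+\chi)$. Here $\chi$ measures how much the second moment matrix of the covariates changes shape. For stationary covariates the threshold is 2.

With two changes there is no such threshold. At a non-proportional change in the second moments of the covariates, only norms of maximum type can work. There is a design with three regimes in which no norm of the residual CUSUM works.

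For changes of fixed size, the kernel standardized statistic may be unable to tell a change in the coefficients from a change in the variance of a covariate. We also give a simple estimator that is consistent in all these cases.

## 1. Introduction

A test for a change in regression coefficients is usually followed by an estimate of its date. The most convenient estimate is the point where the test statistic is largest. Horváth, Rice and Zhao (2025), henceforth HRZ, standardize the CUSUM process of the weighted residuals by a time dependent covariance matrix, so that heteroscedasticity does not affect the null limit. In their data examples they take the maximizer of this process as the date, and continue by binary segmentation. Their theory covers the test only. Since the standardization itself reacts to changes in the variances, we ask whether the maximum still occurs at a change in the coefficients.

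Least squares dating is well understood. See Bai (1997a) for one change, and Vostrikova (1981), Venkatraman (1992), Bai (1997b) and Bai and Perron (1998) for several. Harris et al. (2020) treat level shifts under non-stationary volatility, and Horváth et al. (2026) study confidence intervals for the dates in heteroscedastic linear models.

Much less is known about the maximizer of a robust statistic of the kind considered by Andrews (1993). Hansen (2001) cautions that the peak of the sequence of Chow statistics is known to be a good estimate only when the homoscedastic covariance formula is used. Hall et al. (2012) show that a GMM criterion can give inconsistent dates. Li (2026) gives a design in which a standardized scan is larger at a wrong split than at the true one. Gurdogan and Menz (2026) find a signal-to-noise threshold for a different, quasi-likelihood criterion. We know of no result that says how much heteroscedasticity the robust statistic tolerates, or which standardizations can work at all.

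We consider the model
$$
y_i=x_i^\top\big(\beta_0+\delta_N b(i/N)\big)+\epsilon_i,\qquad 1\le i\le N,\quad x_i\in\mathbb R^d. \tag{1.1}
$$
Here $b$ is a left continuous step function with jumps at $0<\theta_1<\dots<\theta_R<1$, where $R\ge1$. Throughout, $0<\delta_N\le1$ and $N\delta_N^2\to\infty$. Let $\hat\beta_N$ be the full sample least squares estimator, with residuals $\hat\epsilon_i$, and put
$$
Z_N(t)=N^{-1/2}\sum_{i\le Nt}x_i\hat\epsilon_i,\qquad U_N(t)=\Big(\sum_{i\le Nt}x_ix_i^\top\Big)\Big(\sum_{i\le N}x_ix_i^\top\Big)^{-1}.
$$
For a sequence of vectors $\xi_i$, the Bartlett estimator with bandwidth $h\ge1$ is
$$
\mathcal G_t[\xi]=\frac1N\sum_{i,j\le Nt}\Big(1-\frac{|i-j|}h\Big)_+\xi_i\xi_j^\top .
$$
Let $G_N(t)=\mathcal G_t[x\hat\epsilon]$. We write $\bar F(t)=F(1)-F(t)$ for any function $F$. Two standardizations are of interest:
$$
\Sigma_N=(I-U_N)G_N(I-U_N)^\top+U_N\bar G_NU_N^\top,\qquad \tilde G_N(t)=(1-t)^2G_N(t)+t^2\bar G_N(t).
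$$
The first estimates the asymptotic covariance of $Z_N(t)$, which is the matrix in Theorem 2.2 of HRZ. The second replaces $U_N(t)$ by $tI$, and is the one HRZ implement. The corresponding estimators are
$$
\hat\theta_N=\arg\max Z_N^\top\Sigma_N^{-1}Z_N,\qquad \tilde\theta_N=\arg\max Z_N^\top\tilde G_N^{-1}Z_N,\qquad \tilde\theta^Q_N=\arg\max\big\|\tilde G_N^{-1/2}Z_N\big\|_\infty .
$$
Maxima are taken over $t=k/N\in[\iota,1-\iota]$. The constant $\iota>0$ is fixed, and is small enough that all dates under discussion lie in $(\iota,1-\iota)$.

We say that an estimator *misses the changes* if, with probability tending to one, its distance from $\{\theta_1,\dots,\theta_R\}$ exceeds some fixed positive number. Binary segmentation keeps its first cut, so it is then inconsistent too. Our proofs that an estimator misses the changes only compare values at interior points, so they also apply without trimming.

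Section 2 gives the sharp threshold for one change. Section 3 treats several changes and arbitrary standardizations. Section 4 treats changes of fixed size, which contaminate $G_N$. Section 5 contains examples and Section 6 concludes. The proofs are in the appendices.

## 2. A single change in the coefficients

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the usual order of symmetric matrices. Let $a(t)$ be the second moment matrix of the covariates, and $D(t)$ the long run covariance matrix of $x_i\epsilon_i$, at time $i\approx Nt$. Put $A(t)=\int_0^ta$ and $G(t)=\int_0^tD$.

**Assumption 2.1.** The functions $a$ and $D$ are symmetric, left continuous and of bounded variation. They have finitely many jumps, and their eigenvalues are bounded below by a positive constant.

**Assumption 2.2.**

(i) $\sum_{i\le N}\|x_i\|^4=O_P(N)$, and
$$
\max_{k\le N}\Big\|\sum_{i\le k}x_i\epsilon_i\Big\|+\max_{k\le N}\Big\|\sum_{i\le k}\big(x_ix_i^\top-a(i/N)\big)\Big\|=O_P(N^{1/2}).
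$$

(ii) $\sup_t\|\mathcal G_t[x\epsilon]-G(t)\|=o_P(1)$.

HRZ obtain statements of this form for piecewise stationary Bernoulli shifts in their Lemmas A.1 and A.4 and Theorem 2.3.

Our counterexamples need only the *independent model*. In it, the pairs $(x_i,\epsilon_i)$ are independent, and identically distributed within each of finitely many regimes. They have finite eighth moments and satisfy $E(\epsilon_i\mid x_i)=0$, and $h$ is non-random with $h/N\to0$. Part (i), and the convergence of the diagonal terms in (ii), then follow from Kolmogorov's inequality. The terms with $i\ne j$ form a martingale in $\lfloor Nt\rfloor$ with second moment $O(h/N)$, so Doob's inequality gives (ii).

Let $U(t)=A(t)A(1)^{-1}$ and $b^*=A(1)^{-1}\int_0^1ab$. Define
$$
\mu(t)=a(t)(b(t)-b^*),\qquad m(t)=\int_0^t\mu,\qquad \Sigma=(I-U)G(I-U)^\top+U\bar GU^\top .
$$
If $h\delta_N^2\to0$, Lemma A.1 shows that $\hat\theta_N$ approaches the set of maximizers of
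$$
\Phi(t)=m(t)^\top\Sigma(t)^{-1}m(t). \tag{2.1}
$$

We measure heteroscedasticity by two numbers $\kappa,\chi\ge1$. For the errors, we require that for some $\sigma^2>0$,
$$
\sigma^2a(t)\preceq D(t)\preceq\kappa\sigma^2a(t)\quad\text{for all }t. \tag{2.2}
$$
This holds if the $x_i\epsilon_i$ are uncorrelated and $\sigma^2\le E(\epsilon_i^2\mid x_i)\le\kappa\sigma^2$. For the covariates, we require
$$
\frac{\lambda_{\max}\big(a(t)^{-1}a(s)\big)}{\lambda_{\min}\big(a(t)^{-1}a(s)\big)}\le\chi\quad\text{for all }s,t. \tag{2.3}
$$
Thus $\chi=1$ means that the matrices $a(t)$ are proportional to one another, which is automatic when $d=1$.

**Theorem 2.1.** *Let $R=1$, $\theta=\theta_1$ and $h\delta_N^2\to0$, and put*
$$
\kappa^*(\chi)=1+\frac{2\sqrt\chi}{1+\chi}.
$$

*(i) If Assumptions 2.1 and 2.2, (2.2) and (2.3) hold with $\kappa\le\kappa^*(\chi)$, then $\hat\theta_N\xrightarrow{P}\theta$.*

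*(ii) Let $\chi\ge1$, with $\chi=1$ if $d=1$, and let $\kappa>\kappa^*(\chi)$. Then there is an independent model satisfying (2.2) and (2.3), with two regimes separated at $\tau$ and a change at some $\theta>\tau$, in which $\hat\theta_N\xrightarrow{P}\tau$.*

The threshold does not depend on the dimension. It equals 2 when $\chi=1$ and decreases to 1 as $\chi\to\infty$. Heteroscedastic covariates are therefore harmless to $\hat\theta_N$ on their own, but they can remove almost all of its tolerance to heteroscedastic errors.

**Remark 2.1.** The condition $h\delta_N^2\to0$ is used only to make $G_N$ consistent. The results of this section hold for changes of fixed size as well, if $G$ is known or is estimated uniformly consistently in some other way.

For stationary covariates we can also say how large the error can be. By symmetry it is enough to consider $\theta\le1/2$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold with $a$ constant. Let $R=1$, $\theta=\theta_1\le1/2$ and $h\delta_N^2\to0$, and suppose that $D(s)\preceq\kappa D(t)$ for all $s,t$. Put*
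$$
\theta_*=\frac{\theta}{\max\{1,(\kappa-1)(1-2\theta)\}}.
$$

*(i) The distance from $\hat\theta_N$ to $[\theta_*,\theta]$ tends to zero in probability.*

*(ii) If $\theta_*<\tau<\theta$, and $D$ equals $D_0$ on $[0,\tau]$ and $\kappa D_0$ on $(\tau,1]$, then $\hat\theta_N\xrightarrow{P}\tau$.*

*Both statements also hold for $\tilde\theta_N$.*

The error is thus always towards the nearer end of the sample. Trimming helps little: with $\iota=0.15$, the threshold rises only from 2 to $17/7$.

## 3. Multiple changes

We now allow any standardization. Let $\|\cdot\|_t$, $0<t<1$, be a family of norms on $\mathbb R^d$ such that $(t,y)\mapsto\|y\|_t$ is continuous. The family may depend on $a$ and $D$ in any way, but not on $b$. Consider the maximizer of $\|Z_N(t)\|_t$. By Lemma A.1, it approaches the set of maximizers of $\|m(t)\|_t$. The same is true if the norms are estimated uniformly consistently.

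This covers the three estimators of Section 1 when $h\delta_N^2\to0$, and all CUSUM statistics with a continuous positive weight function. It also covers least squares, for which
$$
\|y\|_t^2=y^\top\big(A(t)^{-1}+\bar A(t)^{-1}\big)y .
$$

We call the family *reliable* for the design $a$ if
$$
\sup_{0<t<1}\|m(t)\|_t=\max_{1\le r\le R}\|m(\theta_r)\|_{\theta_r}
$$
for every non-constant step function $b$. This is the property on which binary segmentation rests.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2(i) hold.*

*(i) If the family is not reliable, there is a $b$ with at most two changes for which the maximizer of $\|Z_N(t)\|_t$ misses the changes.*

*(ii) If $a$ is constant, the family is reliable if and only if the dual norm $\sup\{u^\top y:\|y\|_t\le1\}$ is concave in $t$ for every $u$.*

*(iii) Suppose that $a$ jumps at $\tau$, and let $\Pi_1,\dots,\Pi_r$ be the spectral projections of $a(\tau+)a(\tau)^{-1}$. If the family is reliable, then*
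$$
\|y\|_\tau=\max_{1\le\ell\le r}\|\Pi_\ell y\|_\tau\quad\text{for all }y.
$$
*In particular, no family given by quadratic forms is reliable unless $a(\tau+)$ is proportional to $a(\tau)$.*

For $\hat\theta_N$ and $\tilde\theta_N$ with constant $a$, the squared dual norm is $u^\top\Sigma(t)u$. At a jump $\tau$ of $D$, its derivative jumps by
$$
(1-2\tau)\,u^\top\big(D(\tau+)-D(\tau)\big)u .
$$
So any upward jump of the variance in the first half of the sample, or downward jump in the second half, destroys reliability, however small the jump is. Part (iii) applies to least squares binary segmentation as well, even with independent, identically distributed errors.

Part (iii) leaves room for a maximum norm in suitable coordinates. This is enough for two regimes, but not for three.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(i) Suppose that, for some invertible $C$, the matrix $Ca(t)C^\top$ is diagonal for all $t$. This is always the case if $a$ takes only two values. Let $A_j(t)=(CA(t)C^\top)_{jj}$. Then the family*
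$$
\|y\|_t=\max_{1\le j\le d}\frac{|(Cy)_j|}{\big(A_j(t)\bar A_j(t)\big)^{1/2}}
$$
*is reliable, and every maximizer of $\|m(t)\|_t$ is a change point.*

*(ii) Let $d=2$ and $0<\eta\le0.1$. Suppose that $a$ takes the values*
$$
\begin{pmatrix}1&0\\0&1+\eta\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}
$$
*on $[0,0.45]$, $(0.45,0.55]$ and $(0.55,1]$ respectively. Then no family of norms is reliable.*

The design in (ii) consists of an intercept and one covariate, and it can be arbitrarily close to stationary.

The obstruction lies in the residual CUSUM, whose drift involves $a$. It disappears if we accumulate local estimates of the coefficients instead, an idea used for testing by Mies (2023). Split the sample into the $n$ blocks $((j-1)N/n,\,jN/n]$, and let $\hat\beta^{(j)}$ be the least squares estimator on block $j$. Put
$$
Y_N(j/n)=\frac1n\sum_{l\le j}\hat\beta^{(l)}-\frac j{n^2}\sum_{l\le n}\hat\beta^{(l)} .
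$$
Let $\check\theta_N$ maximize $\|Y_N(t)\|/(t(1-t))^{1/2}$ over $t=j/n\in[\iota,1-\iota]$.

**Theorem 3.3.** *If Assumptions 2.1 and 2.2(i) hold, $n\to\infty$ and $n=o(N^{1/2}\delta_N)$, then $\min_r|\check\theta_N-\theta_r|\xrightarrow{P}0$.*

## 4. Changes of fixed size

Now let $\delta_N=1$. A kernel estimator computed from full sample residuals then grows with the bandwidth. This is a known source of non-monotonic power (Vogelsang, 1999). For a time dependent standardization, it also decides where the maximum lies. Let
$$
\zeta_i=x_i\epsilon_i+\big(x_ix_i^\top-a(i/N)\big)\big(b(i/N)-b^*\big).
$$

**Assumption 4.1.** $h\to\infty$, $h/N\to0$, and $\sup_t\|\mathcal G_t[\zeta]-H(t)\|=o_P(1)$ for a non-random function $H$ such that $0\preceq H(t)\preceq H(1)$ and $H(1)$ is non-singular.

In the independent model with $h\to\infty$, this holds by the argument that follows Assumption 2.2, and $H(1)\succeq G(1)$.

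Let $\mathcal V=\{v^\top\mu:v\in\mathbb R^d\}$. This is a space of functions on $(0,1]$, each with integral zero.

**Theorem 4.1.** *If $\delta_N=1$ and Assumptions 2.1, 2.2(i) and 4.1 hold, then, uniformly on $[\iota,1-\iota]$,*
$$
\frac hN\,Z_N(t)^\top\tilde G_N(t)^{-1}Z_N(t)\xrightarrow{P}\Psi(t)=\sup_{f\in\mathcal V\setminus\{0\}}\frac{\big(\int_0^tf\big)^2}{(1-t)^2\int_0^tf^2+t^2\int_t^1f^2}.
$$
*Moreover,*
$$
\Psi(t)\le\psi(t)=\frac{t(1-t)}{1-3t(1-t)},
$$
*with equality if $\mathcal V$ contains a step function whose only jump is at $t$.*

The limit does not depend on the errors. It depends on the design and on the changes only through the space $\mathcal V$. This has the following consequences.

**Corollary 4.1.** *Assume the conditions of Theorem 4.1.*

*(i) If $a$ is constant and $R=1$, then $\tilde\theta_N\xrightarrow{P}\theta_1$.*

*(ii) Suppose that $a$ takes the value $a_1$ on $[0,\tau]$ and $a_2$ on $(\tau,1]$. Suppose that $b$ has a single jump $\Delta$, at $\theta\ne\tau$, and that $\Delta$ is not an eigenvector of $a_1^{-1}a_2$. Then $\Psi$ depends only on the unordered pair $\{\theta,\tau\}$, and:*

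- *if $|\tau-1/2|<|\theta-1/2|$, then $\tilde\theta_N$ misses the change;*
- *if $\theta$ and $\tau$ both lie in $(0,1/2]$, or both in $[1/2,1)$, then $\tilde\theta_N$ converges in probability to whichever is closer to $1/2$;*
- *if $\psi(\tau)>d\,\psi(\theta)$, then $\tilde\theta_N^Q$ misses the change.*

*(iii) Suppose that $a$ is constant, and that $b$ takes the values $-\Delta,0,\Delta$, with jumps at $\theta<1/2$ and $1-\theta$. Then $\tilde\theta_N\xrightarrow{P}1/2$.*

In (iii) the covariates and errors may be independent and identically distributed. The estimator then converges to a date at which nothing changes.

## 5. Examples

The following are exact evaluations of the limits above.

**5.1. The simulation design of HRZ.** In Section 4.2 of HRZ, $x_i=(1,x_{2,i})^\top$, where $x_{2,i}$ has mean zero and its standard deviation falls from 3 to 0.5 at $\tau=0.45$. Both coefficients change by the same fixed amount, at $\theta=0.2$ or at $\theta=0.5$. Take their independent normal errors, and any non-random bandwidth with $h\to\infty$ and $h/N\to0$.

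Here $a_1^{-1}a_2=\operatorname{diag}(1,1/36)$, and $(1,1)^\top$ is not an eigenvector, so Corollary 4.1(ii) applies. The change at $0.5$ is dated correctly by $\tilde\theta_N$. For the change at $0.2$, whatever its size,
$$
\tilde\theta_N\xrightarrow{P}0.45 .
$$
Since $\psi(0.45)=99/103>8/13=2\psi(0.2)$, the estimator $\tilde\theta_N^Q$ misses this change too. HRZ report only rejection rates for this design, and our results do not bear on those.

**5.2. An increase in volatility.** Let the covariates be stationary, and let the error variance rise sixfold at $\tau=0.15$. By Theorem 2.2, every small change with $0.15<\theta<0.3$ is dated at $0.15$.

**5.3. Least squares binary segmentation.** Let $a$ switch from $\operatorname{diag}(1,4)$ to $\operatorname{diag}(4,1)$ at $1/2$. Let the first coefficient change at $1/3$ and the second at $2/3$, each by one unit. On $[1/3,2/3]$ the least squares criterion is
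$$
\|m(t)\|_t^2=\frac19\Big(\frac1{A_{11}(t)}+\frac1{\bar A_{22}(t)}-\frac45\Big).
$$
The first two terms in the parentheses add up to $4$ at $t=1/2$, and to $27/7$ at each change. The first cut therefore misses both changes, although they are well separated.

## 6. Conclusion

The standardization that makes a CUSUM test robust to heteroscedasticity can make its maximizer inconsistent. For one small change, the exact tolerance is $1+2\sqrt\chi/(1+\chi)$. For two changes there is no tolerance, and with heteroscedastic covariates no choice of norm repairs the residual CUSUM in general. Dates found near changes in volatility should therefore be checked by another method, such as that of Theorem 3.3.

Our results are asymptotic, and we have not studied finite sample performance or rates of convergence. When $\chi>1$, the example in Theorem 2.1(ii) uses errors whose variance depends on the covariates. We do not know the threshold for $\chi>1$ when errors and covariates are independent.

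## Appendix A. Proofs of Theorems 2.1 and 2.2

The Bartlett weights form a non-negative definite matrix with row sums at most $2h$. Hence $\xi\mapsto(v^\top\mathcal G_t[\xi]v)^{1/2}$ is a seminorm for each $v$, and
$$
\|\mathcal G_t[\xi]\|\le\frac{2h}N\sum_{i\le N}\|\xi_i\|^2. \tag{A.1}
$$

We repeatedly use the following elementary fact. If random functions converge uniformly in probability to a continuous function on a compact interval, then their maximizers approach the set of its maximizers in probability.

**Lemma A.1.** *Under Assumptions 2.1 and 2.2(i),*
$$
\sup_t\|Z_N(t)-N^{1/2}\delta_Nm(t)\|=O_P(1),\qquad\sup_t\|U_N(t)-U(t)\|=o_P(1).
$$
*If also Assumption 2.2(ii) holds and $h\delta_N^2\to0$, then $\sup_t\|G_N(t)-G(t)\|=o_P(1)$. In that case $Z_N^\top\Sigma_N^{-1}Z_N/(N\delta_N^2)\to\Phi$ uniformly in probability on $[\iota,1-\iota]$.*

*Proof.* Uniformly in $t$, we have $\sum_{i\le Nt}x_ix_i^\top=NA(t)+O_P(N^{1/2})$. This gives the statement on $U_N$. Since $b$ is a step function, it also gives
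$$
\sum_{i\le Nt}x_ix_i^\top b(i/N)=N\int_0^tab+O_P(N^{1/2}).
$$
Therefore $\rho_N=\beta_0+\delta_Nb^*-\hat\beta_N=O_P(N^{-1/2})$. Now
$$
x_i\hat\epsilon_i=x_i\epsilon_i+\delta_Nx_ix_i^\top\big(b(i/N)-b^*\big)+x_ix_i^\top\rho_N, \tag{A.2}
$$
and summation gives the statement on $Z_N$.

By (A.1), the value of $\mathcal G_t$ on the sum of the last two terms of (A.2) is $O_P(h\delta_N^2)$, uniformly in $t$. The triangle inequality for the seminorms then gives the statement on $G_N$. The last statement follows because $\Sigma$ is continuous and positive definite on $(0,1)$. ∎

Reversing time turns $m(t)$ into $-m(1-t)$ and $\Sigma(t)$ into $\Sigma(1-t)$. So every statement about $\Phi$ to the left of a change has a mirror image to the right. Define
$$
W(t)=P(t)G(t)P(t)^\top+\bar G(t),\qquad P(t)=\bar A(t)A(t)^{-1}.
$$

**Lemma A.2.** *Suppose that $b$ has a single jump $\Delta$, at $\theta$, and let $c=\bar A(\theta)\Delta$. Then*
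$$
\Phi(t)=c^\top W(t)^{-1}c,\qquad0<t\le\theta. \tag{A.3}
$$
*For $q\in\mathbb R^d$, put $p=A(t)^{-1}\bar A(t)q$ and $v=p+q$. At continuity points of $a$ and $D$,*
$$
-q^\top W'q=2p^\top GA^{-1}av-p^\top Dp+q^\top Dq. \tag{A.4}
$$
*At a jump, the same formula holds for the right derivative, with the right limits of $a$ and $D$.*

*Proof.* Adding a constant to $b$ does not change $m$, so assume that $b=0$ on $[0,\theta]$. Then $b^*=A(1)^{-1}c$, and $m(t)=-U(t)c$ for $t\le\theta$. Since $U^{-1}-I=P$, we have $U^{-1}\Sigma(U^{-1})^\top=W$. This proves (A.3).

Next, $q^\top Wq=p^\top Gp+q^\top\bar Gq$ and $v=A^{-1}A(1)q$. For fixed $q$, therefore, $p'=v'=-A^{-1}av$. Differentiation gives (A.4). ∎

Write $|p|_B=(p^\top Bp)^{1/2}$ and $K=(1+\chi)/(2\sqrt\chi)$, so that $\kappa^*(\chi)=1+1/K$. Kantorovich's inequality (Horn and Johnson, 2013, Section 7.4) states that, if $B$ is positive definite with condition number at most $\chi$, then
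$$
|v|_B\,|v|_{B^{-1}}\le K\|v\|^2. \tag{A.5}
$$
Taking $v=B^{1/2}q$ gives
$$
\|q\|\,\|Bq\|\le K\,q^\top Bq. \tag{A.6}
$$

**Lemma A.3.** *Let $B_1$ and $B_2$ be positive definite, with condition numbers at most $\chi$. If $B_1p=B_2q\ne0$ and $v=p+q$, then*
$$
2|p|_{B_1}|v|_{B_1^{-1}}+\|p-q\|\,\|v\|<(1+2K)\|v\|^2 .
$$

*Proof.* Let $z=B_1p=B_2q$. Both $z^\top p$ and $z^\top q$ are positive, so $\lambda=z^\top p/z^\top v$ lies in $(0,1)$. By the Cauchy–Schwarz inequality,
$$
|p|_{B_1}^2=\lambda\,p^\top B_1v\le\lambda|p|_{B_1}|v|_{B_1}.
$$
Hence (A.5) gives
$$
2|p|_{B_1}|v|_{B_1^{-1}}\le2\lambda K\|v\|^2 .
$$
By (A.6),
$$
\|q\|\,\|z\|\le Kz^\top q=K(1-\lambda)z^\top v\le K(1-\lambda)\|z\|\,\|v\| .
$$
The vector $q$ is not a non-positive multiple of $v$, because $z^\top q>0$ and $z^\top v>0$. Therefore
$$
\|p-q\|=\|v-2q\|<\|v\|+2\|q\|\le\big(1+2K(1-\lambda)\big)\|v\| .
$$
When the two bounds are added, $\lambda$ cancels. ∎

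**Proof of Theorem 2.1.** (i) Multiplying $D$ by a constant does not change the maximizers of $\Phi$. So we may write $D=a+e$ and $G=A+E$, where
$$
-\varepsilon a\preceq e\preceq\varepsilon a,\qquad-\varepsilon A\preceq E\preceq\varepsilon A,\qquad\varepsilon=\frac{\kappa-1}{\kappa+1}\le\frac1{1+2K}.
$$
Substituting in (A.4) gives
$$
\begin{aligned}
-q^\top W'q&=v^\top av+2p^\top EA^{-1}av-(p-q)^\top ev\\
&\ge|v|_a^2-\varepsilon\big(2|p|_A\,|av|_{A^{-1}}+|p-q|_a\,|v|_a\big).
\end{aligned} \tag{A.7}
$$

Fix $t$, and put $B_1=a^{-1/2}Aa^{-1/2}$ and $B_2=a^{-1/2}\bar Aa^{-1/2}$, with all matrices evaluated at $t$. By (2.3), each is an integral of positive definite matrices with condition number at most $\chi$. The largest eigenvalue is subadditive and the smallest is superadditive. So $B_1$ and $B_2$ also have condition numbers at most $\chi$.

Since $Ap=\bar Aq$, Lemma A.3 applies to $a^{1/2}p$ and $a^{1/2}q$ whenever $q\ne0$. It shows that the right side of (A.7) is positive. Thus $W$ is strictly decreasing, and by (A.3), $\Phi$ is strictly increasing on $(0,\theta]$. By time reversal, $\Phi$ is strictly decreasing on $[\theta,1)$. Lemma A.1 completes the proof of (i).

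(ii) Let $a_2=\operatorname{diag}(\chi,1,\dots,1)$ and $v=(1,\sqrt\chi,0,\dots,0)^\top$. If $d=1$, take $a_2=v=1$. In both cases
$$
\|v\|\,\|a_2v\|=K\,v^\top a_2v .
$$
Let $S$ be a symmetric orthogonal matrix that maps $v/\|v\|$ to $a_2v/\|a_2v\|$. Put
$$
D_1=\frac{\kappa+1}2I-\frac{\kappa-1}2S,
$$
so that $I\preceq D_1\preceq\kappa I$. Let $(a,D)=(I,D_1)$ on $[0,\tau]$, and $(a,D)=(a_2,\kappa a_2)$ on $(\tau,1]$. Then (2.2) and (2.3) hold.

These values are realized by an independent model. In each regime, let $u_1,\dots,u_d$ be orthonormal eigenvectors of $a^{-1/2}Da^{-1/2}$, with eigenvalues $\lambda_j\in[1,\kappa]$. Choose $j$ uniformly at random, put $x_i=\sqrt d\,a^{1/2}u_j$, and let $\epsilon_i$ be $N(0,\lambda_j)$.

Apply (A.4) at $t=\tau+$ with $q=\tau A(1)^{-1}v$, which makes $p+q$ equal to our vector $v$. As $\tau\to0$, we have $q\to0$ and $p\to v$, while $GA^{-1}=D_1$. Hence
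$$
-q^\top W'(\tau+)q\ \longrightarrow\ 2v^\top D_1a_2v-\kappa\,v^\top a_2v=\big(1-(\kappa-1)K\big)\,v^\top a_2v<0 .
$$
Fix $\tau$ so small that $q^\top W'(\tau+)q>0$, and let $c=W(\tau)q$. The function $c^\top W(t)^{-1}c$ is continuously differentiable on $[\tau,1)$, and its right derivative at $\tau$ is $-q^\top W'(\tau+)q<0$. Choose $\theta>\tau$ so that it is strictly decreasing on $[\tau,\theta]$. Let $b$ jump by $\bar A(\theta)^{-1}c$ at $\theta$.

On $(0,\tau)$ we have $GA^{-1}a=D$, so the right side of (A.4) equals $(p+q)^\top D(p+q)$ for every $q$. Thus $\Phi$ is strictly increasing on $(0,\tau]$. The same argument in reversed time shows that $\Phi$ is strictly decreasing on $[\theta,1)$. So $\tau$ is its unique maximizer. ∎

**Proof of Theorem 2.2.** Here $U(t)=tI$, so $\Sigma_N$ and $\tilde G_N$ have the same limit. With $r_t=(1-t)/t$, we have $W(t)=r_t^2G(t)+\bar G(t)$.

(i) Let $t<\theta$. Since $r_\theta\ge1$ and $\int_t^\theta D\preceq\kappa(\theta-t)G(t)/t$,
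$$
\begin{aligned}
W(t)-W(\theta)&=(r_t^2-r_\theta^2)G(t)-(r_\theta^2-1)\int_t^\theta D\\
&\succeq\frac{\theta-t}{t\theta^2}\Big(\frac\theta t-(\kappa-1)(1-2\theta)\Big)G(t).
\end{aligned} \tag{A.8}
$$
This is positive definite for $t<\theta_*$, so $\Phi(t)<\Phi(\theta)$ there.

For $t>\theta$, the mirror image of (A.3) involves $W_+(t)=r_t^{-2}\bar G(t)+G(t)$. The matrix
$$
W_+(t)-W_+(\theta)=(r_t^{-2}-r_\theta^{-2})\bar G(t)+(1-r_\theta^{-2})\int_\theta^tD
$$
is positive definite. So all maximizers of $\Phi$ lie in $[\theta_*,\theta]$.

(ii) Now $W(t)=w(t)D_0$ for a scalar function $w$. At $t=\tau$, (A.8) is an equality, so $w(\tau)<w(\theta)$. Direct calculation gives
$$
t^3w'(t)=\begin{cases}-t,&t<\tau,\\ 2(1-t)(\kappa-1)\tau-\kappa t,&t>\tau.\end{cases}
$$
The second expression is strictly decreasing in $t$, so $w$ has no local minimum in $(\tau,\theta)$. Hence $\tau$ is the unique minimizer of $w$ on $(0,\theta]$. Together with (i), this shows that $\tau$ is the unique maximizer of $\Phi$. ∎

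## Appendix B. Proofs of Theorems 3.1–3.3

Let $B_t$ be the closed unit ball of $\|\cdot\|_t$, and put $B_0=B_1=\{0\}$.

**Lemma B.1.** *The family is reliable if and only if, for all $0\le s<t<s'\le1$,*
$$
(I-L)B_s+LB_{s'}\subset B_t,\qquad L=\big(A(t)-A(s)\big)\big(A(s')-A(s)\big)^{-1}. \tag{B.1}
$$
*If (B.1) fails, there is a $b$ with jumps only in $\{s,s'\}$ such that $\|m(t)\|_t>\max_r\|m(\theta_r)\|_{\theta_r}$.*

*Proof.* If $b$ is constant on $(s,s']$, then
$$
m(t)=(I-L)m(s)+Lm(s').
$$
Also $m(0)=m(1)=0$. Applying (B.1) to consecutive points of $\{0,\theta_1,\dots,\theta_R,1\}$ therefore gives reliability.

Conversely, suppose that $y\in B_s$, $y'\in B_{s'}$ and $(I-L)y+Ly'\notin B_t$. Let $b$ take the values
$$
A(s)^{-1}y,\qquad\big(A(s')-A(s)\big)^{-1}(y'-y),\qquad-\bar A(s')^{-1}y'
$$
on $(0,s]$, $(s,s']$ and $(s',1]$, omitting any empty interval. Then $b^*=0$, $m(s)=y$ and $m(s')=y'$. Hence $\|m(t)\|_t>1$, so in particular $b$ is not constant. At every jump of $b$, the value of the criterion is at most 1. ∎

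The next lemma is the usual concavity argument behind binary segmentation (cf. Venkatraman, 1992).

**Lemma B.2.** *Let $f\not\equiv0$ be a continuous, piecewise linear, vector valued function on $[0,T]$ with $f(0)=f(T)=0$. Then $\|f(s)\|/(s(T-s))^{1/2}$ attains its supremum, and does so only at kinks of $f$.*

*Proof.* Let $c>0$ be the largest value of the ratio at a kink. On each linear piece, $\|f(s)\|-c(s(T-s))^{1/2}$ is strictly convex, and it is non-positive at both ends of the piece. It is therefore negative in the interior. ∎

**Proof of Theorem 3.1.** Part (i) follows from Lemmas A.1 and B.1 and the continuity of $\|m(t)\|_t$.

If $a$ is constant, then $L=\frac{t-s}{s'-s}I$. In terms of support functions, (B.1) then says that the dual norm of each $u$, extended by zero at $t=0$ and $t=1$, is concave in $t$. For a non-negative function, this is equivalent to concavity on $(0,1)$. This proves (ii).

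For (iii), take $(s,t,s')=(\tau-\varepsilon,\tau,\tau+\varepsilon)$ in (B.1) and let $\varepsilon\to0$. By continuity of the family,
$$
(I-L)B_\tau+LB_\tau\subset B_\tau,\qquad L=\big(I+a(\tau+)a(\tau)^{-1}\big)^{-1}.
$$
The matrix $a(\tau+)a(\tau)^{-1}$ is similar to a positive definite matrix. Hence $L=\sum_\ell\lambda_\ell\Pi_\ell$, with distinct $\lambda_\ell\in(0,1)$. Iterating the inclusion $n$ times shows that
$$
\sum_{j=0}^n\binom njL^j(I-L)^{n-j}z_j\in B_\tau\qquad\text{whenever }z_0,\dots,z_n\in B_\tau .
$$

Given $y_1,\dots,y_r\in B_\tau$, choose $z_j=y_k$, where $\lambda_k$ is an eigenvalue nearest to $j/n$. The image of the above sum under $\Pi_\ell$ is
$$
\sum_{j=0}^n\binom nj\lambda_\ell^j(1-\lambda_\ell)^{n-j}\,\Pi_\ell z_j .
$$
By the law of large numbers, this tends to $\Pi_\ell y_\ell$. Since $B_\tau$ is closed, it follows that $\sum_\ell\Pi_\ell y_\ell\in B_\tau$.

Taking one $y_\ell$ equal to $y$ and the others zero gives $\|\Pi_\ell y\|_\tau\le\|y\|_\tau$. Taking $y_\ell=\Pi_\ell y$ for all $\ell$ gives $\|y\|_\tau\le\max_\ell\|\Pi_\ell y\|_\tau$. This proves the formula.

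If $a(\tau+)$ is not proportional to $a(\tau)$, then $r\ge2$. Such a norm violates the parallelogram law, so it is not given by a quadratic form. ∎

**Proof of Theorem 3.2.** (i) We have
$$
Cm(t)=\int_0^t(CaC^\top)(C^\top)^{-1}(b-b^*) .
$$
So $(Cm(t))_j$ is a continuous, piecewise linear function of $A_j(t)$. It vanishes at both ends and has kinks only at change points. Apply Lemma B.2 to each coordinate that is not identically zero.

(ii) Suppose that a reliable family exists. Let $\tau_1=0.45$ and $\tau_2=0.55$. Let $e_1,e_2$ be the standard basis, and let $f_1,f_2$ be the vectors $(1,\pm1)^\top/\sqrt2$. By Theorem 3.1(iii), whose proof uses only Assumption 2.1, there are positive $\alpha_j$ and $\gamma_j$ such that
$$
B_{\tau_1}=\{y:|e_j^\top y|\le\alpha_j,\ j=1,2\},\qquad B_{\tau_2}=\{y:|f_j^\top y|\le\gamma_j,\ j=1,2\}.
$$
Applying (B.1) to the triples $(0,\tau_1,\tau_2)$ and $(\tau_1,\tau_2,1)$ gives $T_1B_{\tau_2}\subset B_{\tau_1}$ and $T_2B_{\tau_1}\subset B_{\tau_2}$, where
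$$
T_1=I-0.1\,A(\tau_2)^{-1},\qquad T_2=I-0.1\,\bar A(\tau_1)^{-1}.
$$
Both $A(\tau_2)$ and $\bar A(\tau_1)$ have all eigenvalues at least $1/2$, so $\|T_i-I\|\le0.2$. The first inclusion gives, for $j=1,2$,
$$
\alpha_j\ge\sum_{k=1}^2\gamma_k\,|e_j^\top T_1f_k|\ge(2^{-1/2}-0.2)(\gamma_1+\gamma_2)>\frac{\gamma_1+\gamma_2}2 .
$$
Hence $\alpha_1+\alpha_2>\gamma_1+\gamma_2$. In the same way, the second inclusion gives $\gamma_1+\gamma_2>\alpha_1+\alpha_2$. This is a contradiction. ∎

**Proof of Theorem 3.3.** Since $n=o(N^{1/2})$, Assumptions 2.1 and 2.2(i) show that, with probability tending to one, the Gram matrices of all blocks have eigenvalues between two fixed positive multiples of $N/n$. Uniformly over the blocks that contain no change, therefore,
$$
\hat\beta^{(j)}=\beta_0+\delta_Nb(j/n)+O_P(nN^{-1/2}).
$$
On the at most $R$ remaining blocks, $\hat\beta^{(j)}=\beta_0+O_P(\delta_N)$. It follows that, uniformly over $t=j/n$,
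$$
Y_N(t)/\delta_N-\Big(\int_0^tb-t\int_0^1b\Big)\xrightarrow{P}0 .
$$
The function in parentheses is piecewise linear and has kinks exactly at the changes. Lemma B.2 completes the proof. ∎

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** Let $J(t)=\int_0^t\mu\mu^\top$, and let $\Pi$ be the orthogonal projection onto the range of $J(1)$. By left continuity, $\Pi\mu(s)=\mu(s)$ for all $s\in(0,1]$. Put $T=h^{-1/2}\Pi+I-\Pi$. By (A.2),
$$
Tx_i\hat\epsilon_i=h^{-1/2}\mu(i/N)+(I-\Pi)\zeta_i+\big(h^{-1/2}\Pi\zeta_i+Tx_ix_i^\top\rho_N\big).
$$
We evaluate $\mathcal G_t$ on this sum. All estimates below are uniform in $t$.

By Assumption 4.1 and (A.1), the value of $\mathcal G_t$ on the term in parentheses is $O_P(1/h+h/N)$. On the second term it converges to $(I-\Pi)H(t)(I-\Pi)$. On the first term it equals
$$
\frac1h\sum_{|l|<h}\Big(1-\frac{|l|}h\Big)\frac1N\sum_{1\le i,\,i+l\le Nt}\mu\Big(\frac iN\Big)\mu\Big(\frac{i+l}N\Big)^\top .
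$$
Since $\mu$ has bounded variation, the inner average is $J(t)+O(h/N)$. So this expression tends to $J(t)$.

It remains to bound the cross product of the first two terms. The partial sums of $\zeta_i$ are uniformly $O_P(N^{1/2})$ by Assumption 2.2(i). Summation by parts then gives
$$
\sum_{1\le i,\,i+l\le Nt}\mu\big((i+l)/N\big)\zeta_i^\top=O_P(N^{1/2}),
$$
uniformly in $l$ and $t$. So the cross product is $O_P\big(N^{-1}h^{-1/2}\cdot hN^{1/2}\big)=O_P\big((h/N)^{1/2}\big)$.

Write $\tilde F(t)=(1-t)^2F(t)+t^2\bar F(t)$. The estimates above and the triangle inequality for the seminorms give
$$
T\tilde G_N(t)T\xrightarrow{P}\tilde J(t)+(I-\Pi)\tilde H(t)(I-\Pi).
$$
On $[\iota,1-\iota]$, the limit is bounded below by $\iota^2\big(J(1)+(I-\Pi)H(1)(I-\Pi)\big)$, which is positive definite. By Lemma A.1,
$$
(h/N)^{1/2}\,TZ_N(t)=m(t)+O_P\big((h/N)^{1/2}\big).
$$
The limit matrix is block diagonal with respect to $\Pi$, and $m(t)$ lies in the range of $\Pi$. Therefore $(h/N)Z_N^\top\tilde G_N^{-1}Z_N$ converges uniformly to the continuous function
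$$
\sup_{v:\ \Pi v\ne0}\frac{(v^\top m(t))^2}{v^\top\tilde J(t)v}=\Psi(t).
$$

Finally, let $f\in\mathcal V$, and put $F=\int_0^tf=-\int_t^1f$. By the Cauchy–Schwarz inequality,
$$
(1-t)^2\int_0^tf^2+t^2\int_t^1f^2\ge F^2\Big(\frac{(1-t)^2}t+\frac{t^2}{1-t}\Big)=\frac{F^2}{\psi(t)}.
$$
Equality holds if $f$ is constant on each side of $t$. ∎

**Lemma C.1.** *If every $f\in\mathcal V$ is constant on $(s,1]$ and $\Psi(s)>0$, then $\Psi(t)<\Psi(s)$ for all $t>s$. The mirror image of this statement also holds.*

*Proof.* Let $f=c$ on $(s,1]$, and let $t\ge s$. If $c=0$, the ratio defining $\Psi(t)$ vanishes. Otherwise its reciprocal is
$$
c^{-2}\int_0^tf^2+\frac{t^2}{1-t},
$$
which exceeds its value at $s$ by at least $t-s$. Hence $1/\Psi(t)\ge1/\Psi(s)+t-s$. ∎

**Proof of Corollary 4.1.** Part (i) follows from Lemma C.1, applied on both sides of $\theta_1$.

(ii) By time reversal, assume that $\theta<\tau$. Take $b=0$ before the change. Then $\mu$ is a step function with jumps only at $\theta$ and $\tau$. Its first two values are $-a_1b^*$ and $a_1(\Delta-b^*)$, and
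$$
\Delta-b^*=\theta A(1)^{-1}a_1\Delta=\theta\big(\tau I+(1-\tau)a_1^{-1}a_2\big)^{-1}\Delta .
$$
Since $\Delta$ is not an eigenvector of $a_1^{-1}a_2$, this vector is not a multiple of $\Delta$. So the first two values of $\mu$ are linearly independent, and $\dim\mathcal V\ge2$.

The step functions with integral zero and jumps only at $\theta$ and $\tau$ form a space of dimension two. Hence $\mathcal V$ is that whole space. Thus $\Psi$ depends only on $\{\theta,\tau\}$, and by Theorem 4.1,
$$
\Psi(\theta)=\psi(\theta),\qquad\Psi(\tau)=\psi(\tau).
$$

The function $\psi$ is symmetric about $1/2$ and strictly increasing on $(0,1/2]$. This gives the first claim.

Suppose that both dates lie in $(0,1/2]$, and let $s$ be the later one. For $t<s$ we have $\Psi(t)\le\psi(t)<\Psi(s)$. For $t>s$ we have $\Psi(t)<\Psi(s)$ by Lemma C.1. The case of two dates in $[1/2,1)$ is symmetric. This gives the second claim.

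The third claim follows from $\|y\|^2/d\le\|y\|_\infty^2\le\|y\|^2$.

(iii) Here $b^*=0$, and $\mathcal V$ is spanned by the step function with values $-1,0,1$. On $[\theta,1-\theta]$,
$$
\Psi(t)=\frac{\theta}{(1-t)^2+t^2},
$$
which has its unique maximum at $1/2$. Lemma C.1 excludes maximizers outside this interval. ∎

## References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856.

Bai, J. (1997a). Estimation of a change point in multiple regression models. *Review of Economics and Statistics* 79, 551–563.

Bai, J. (1997b). Estimating multiple breaks one at a time. *Econometric Theory* 13, 315–352.

Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

Gurdogan, H. and Menz, G. (2026). A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271.

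Hall, A. R., Han, S. and Boldea, O. (2012). Inference regarding multiple structural changes in linear models with endogenous regressors. *Journal of Econometrics* 170, 281–302.

Hansen, B. E. (2001). The new econometrics of structural change: dating breaks in U.S. labor productivity. *Journal of Economic Perspectives* 15(4), 117–128.

Harris, D., Kew, H. and Taylor, A. M. R. (2020). Level shift estimation in the presence of non-stationary volatility with an application to the unit root testing problem. *Journal of Econometrics* 219, 354–388.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Horváth, L., Rice, G. and Zhao, Y. (2025). Detecting multiple change points in linear models with heteroscedasticity. arXiv:2505.01296.

Horváth, L., Rice, G. and Zhao, Y. (2026). Confidence intervals for multiple change points in linear models with heteroscedastic errors. *Econometric Theory*.

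Li, H. (2026). Detecting structural changes in high-dimensional multivariate regression models. arXiv:2609.28462.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association* 118, 1011–1022.

Venkatraman, E. S. (1992). *Consistency Results in Multiple Change-Point Problems*. Ph.D. thesis, Stanford University.

Vogelsang, T. J. (1999). Sources of nonmonotonic power when testing for a shift in mean of a dynamic time series. *Journal of Econometrics* 88, 283–299.

Vostrikova, L. Yu. (1981). Detecting "disorder" in multidimensional random processes. *Soviet Mathematics Doklady* 24, 55–59.
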